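# The price of long memory in high-dimensional linear models with time-varying coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much long-range dependence costs in pointwise inference for a sparse time-varying coefficient model with a deterministic design. The only assumption on the design is a two-sided restricted eigenvalue condition on every sliding window of at least $m$ observations. Over this class we find the minimax separation rate for familywise error control, and the minimax estimation rate, both up to constants. The squared separation rate is the sum of the one-dimensional long-memory rate and a high-dimensional rate in which the noise variance is multiplied by $\{m/(s\log p)\}^{1-\gamma}$. Here $s$ is the sparsity, $p$ the dimension and $\gamma$ the decay exponent of the error correlations. In particular, when $m\asymp s\log p$, the costs of memory and dimension add. We also show that the time-varying Lasso, without prewhitening, is much less sensitive to long memory than existing bounds suggest.

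## 1 Introduction

Suppose that the observations follow the time-varying coefficient model (TVCM)
$$
y_i=\mathbf x_i^\top\boldsymbol\beta(t_i)+e_i,\qquad t_i=i/n,\quad i=1,\dots,n. \tag{1}
$$
The predictors $\mathbf x_i\in\mathbb R^p$ are deterministic. The vector $\boldsymbol\beta(t)$ has at most $s$ nonzero entries at each time, and its coordinates have $r$ bounded derivatives. The errors are stationary and Gaussian, with spectral density of order $|\omega|^{\gamma-1}$. Thus $\gamma=1$ includes iid errors, while $0<\gamma<1$ means long-range dependence (LRD). At a given time $t$, the goal is to test
$$
H_{0,j,t}:\beta_j(t)=0,\qquad j=1,\dots,p, \tag{2}
$$
with control of the familywise error rate (FWER).

Chen and He [6] studied (2) under restricted eigenvalue conditions on a window that slides along the sample. For LRD errors they inflate the Lasso penalty. The stochastic part of their squared error bound, on a window of $N$ observations, then grows from $s\log p/N$ to $n^{1-\gamma}s\log p/N$. In this bound the costs of memory and dimension multiply.

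The sliding-window condition is used in [6] for identifiability and to control the smoothing bias. But it also restricts the temporal behaviour of the predictors. Two predictors that are nearly constant on a window are nearly collinear there, so few predictors can be concentrated at the low frequencies where LRD errors have most of their power. We therefore ask: *how much of the effect of long memory does the sliding-window condition remove by itself?*

Let the condition hold on all windows of length at least $m$. We show that the minimax separation rate $\delta_n$ for (2) is given by
$$
\delta_n^2=n^{-\frac{2r\gamma}{2r+\gamma}}+s\Big(\frac{\nu\log p}{n}\Big)^{\frac{2r}{2r+1}}+s\Big(\frac mn\Big)^{2r},
\qquad \nu=\Big(\frac{m}{s\log p}\Big)^{1-\gamma}. \tag{3}
$$
The upper bound holds for every design in the class. The lower bound holds when $p\ge\max(n,s^4)$, and there is no logarithmic gap. The first term involves neither $s$ nor $p$. It is the rate for a single regression function under LRD, due to Hall and Hart [9]; see also [16]. In the second term, $\nu$ is the order of the long-run variance of the errors truncated at lag $m/(s\log p)$. Correlations at longer lags do not interact with the dimension.

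Oracle inequalities for the Lasso with a fixed design and dependent errors were obtained in [10, 17]. Like [6], they rest on a bound for the largest score. Under LRD that route gives a squared error of order $s\log p/N^\gamma$, and so does the model selection bound of [5] when applied to subset selection. We obtain $(s\log p/N)^\gamma$ even in the least favourable case $m\asymp N$. For *random* designs it is known that long memory can be nearly harmless [8, 18], and [14] analyses a prewhitened Lasso with independent Gaussian rows. Those arguments use the independence of the design points, which is unavailable in (1). Minimax theory for high-dimensional varying coefficients with independent errors is developed in [12], and local inference under weak dependence in [2]. To our knowledge, no earlier work gives matching bounds for (1) under LRD or identifies the role of $m$.

Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. The theorems are proved in Section 5, using lemmas proved in the Supplementary Material.

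## 2 Method

### 2.1 Notations and Preliminary

Put $k=s\log p$, so that $\nu k=m^{1-\gamma}k^\gamma$. Let $X$ be the design matrix, $\boldsymbol\mu=\mathbb E\mathbf y$ and $\Gamma=\mathrm{Cov}(\mathbf e)$. We write $|\cdot|_q$ for the $\ell^q$ norm. For an index set $I$, let $\langle\mathbf z,\mathbf z'\rangle_I=|I|^{-1}\sum_{i\in I}z_iz_i'$, let $\|\cdot\|_I$ be the associated norm, and let $\mathrm{av}_I(\mathbf z)$ be the mean of $\mathbf z$ over $I$. The constants $c,C$ and those implied by $\lesssim$ depend only on $r,\gamma$ and the constants $K,\kappa$ of Section 3.

A *window* $W$ is an interval of $N=Bm$ indices, cut into $B$ consecutive *blocks* of length $m$. We require that $r$ divides $B$ and that $B\ge B_0$, the constant of Lemma S.1. Joining the blocks numbered $l,l+B/r,\dots,l+(r-1)B/r$ gives a *comb*. The $B/r$ combs partition $W$. The first time point of a block $I$ is denoted by $\tau_I$. We drop the subscript $W$ from norms and inner products.

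Fix a point $t_W$ in the time span of $W$. For $V=(\mathbf v_0,\dots,\mathbf v_{r-1})\in\mathbb R^{rp}$, set
$$
V(t)=\sum_{l<r}\{n(t-t_W)/N\}^l\,\mathbf v_l .
$$
The local polynomial design $Z$ is defined by $(ZV)_i=\mathbf x_i^\top V(t_i)$ for $i\in W$, and $Z_j$ is its $j$th column. Let $\mathcal S_l=\{V:|V|_0\le lr^2s\}$. For a set $D$ of coordinates, $V_D$ is $V$ with the entries outside $D$ set to zero.

For the algorithm we round $m$ up to a power of two. For dyadic $M\le m$, let $P_M$ average a vector over consecutive cells of length $M$, and let $H_M=\mathrm{Id}-P_M$. Both are orthogonal projections. Finally, put
$$
q(V)=\|H_mZV\|,\qquad \mathcal K=\{V\in\mathcal S_2:q(V)\le1\}.
$$

### 2.2 Inference algorithm

The filter $H_M$ removes most of the memory from the errors, but it can also remove signal. We therefore give each column $Z_j$ its own dyadic cutoff $M_j\in[M_0,m]$, where $M_0$ is the largest power of two not exceeding $m/k$. The cutoffs do not depend on the responses and are constructed in Lemma S.5. Let $Z^\sharp$ have columns $H_{M_j}Z_j$, and define the seminorm
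$$
T(\mathbf z)=\max_{M_0\le M\le m}\ \sup_{V\in\mathcal K}\big|\langle H_MZ^\sharp V,\mathbf z\rangle\big|, \tag{4}
$$
where $M$ is dyadic.

First, take an interval of $N_1$ indices containing an index nearest to $nt$, where $N_1$ is a multiple of $N$. Cut it into windows, and in each window compute
$$
\tilde V\in\arg\min_{V\in\mathcal S_1}\big\{T(\mathbf y-ZV)+B^{-1}\|P_m(\mathbf y-ZV)\|\big\}. \tag{5}
$$
This criterion is in the spirit of the Dantzig selector [4] and of multiresolution residual criteria [7].

Next, we restore the information in the block means by a rank-one correction. For a block $I$, let $\mathbf u_I$ minimize $\|H_mX\mathbf u\|_I$ subject to $|\mathbf u|_0\le2r^2s$ and $\mathrm{av}_I(X\mathbf u)=1$. Set $\mathbf u_I=\mathbf 0$ if this problem is infeasible or its value exceeds one. Using the window that contains $I$, put
$$
\hat{\boldsymbol\beta}_I=\tilde V(\tau_I)+\mathbf u_I\,\mathrm{av}_I(\mathbf y-Z\tilde V).
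$$

Last, we smooth at the scale $N_1$. For each comb of the long interval, interpolate its $r$ pairs $(\tau_I,\hat{\boldsymbol\beta}_I)$ by a polynomial of degree less than $r$, and evaluate it at $t$. Averaging over the combs gives
$$
\hat{\boldsymbol\beta}(t)=\sum_I\omega_I\hat{\boldsymbol\beta}_I,\qquad|\omega_I|\lesssim m/N_1. \tag{6}
$$
At level $\alpha$, we reject $H_{0,j,t}$ when $|\hat\beta_j(t)|>C_0\alpha^{-1/2}\delta_n$, with $C_0$ as in Theorem 3.2.

## 3 Asymptotic results

We let $n,p\to\infty$, allow $s$ and $m$ to vary with $n$, and keep $r,\gamma,K,\kappa$ fixed. The assumptions are as follows.

1. **Error.** The process $(e_i)$ is centred, stationary and Gaussian. For some $\gamma\in(0,1]$, its spectral density satisfies $K^{-1}|\omega|^{\gamma-1}\le f(\omega)\le K|\omega|^{\gamma-1}$ on $[-\pi,\pi]$.
2. **Sparsity.** $|\boldsymbol\beta(t)|_0\le s$ for every $t\in[0,1]$.
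3. **Smoothness.** For an integer $r\ge1$, each $\beta_j$ belongs to $\mathcal C^r[0,1]$, and its derivatives of orders $1,\dots,r$ are bounded by one.
4. **Design.** We have $m\ge k$. For every interval $I\subset\{1,\dots,n\}$ with $|I|\ge m$,
$$
\kappa|\mathbf v|_2\le\|X\mathbf v\|_I\le\kappa^{-1}|\mathbf v|_2\qquad\text{whenever }|\mathbf v|_1\le c_r\sqrt s\,|\mathbf v|_2 .
$$
Here $c_r$ is a sufficiently large constant depending only on $r$.

Assumption 1 covers fractional Gaussian noise with Hurst index $1-\gamma/2$ and fractional ARIMA processes. The covariance matrix need not be known. Assumption 2 lets the support change over time. Assumption 4 is the $\ell^2$ version of Assumptions 3(b) and 5(b) of [6], with the window length separated from the bandwidth. It allows an intercept. When $p\ge n$, iid standard Gaussian rows satisfy it with $m\asymp k$ and with probability tending to one (Lemma S.6).

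**Theorem 3.1 (Representation).** *Under Assumptions 1–4, the estimator (6) satisfies*
$$
\hat{\boldsymbol\beta}(t)=\boldsymbol\beta(t)+\mathbf z(t)+\mathbf d(t)+\mathbf R(t),
$$
*where $\mathbf z(t)=\sum_I\omega_I\mathbf u_I\,\mathrm{av}_I(\mathbf e)$ is centred Gaussian, $\mathbf d(t)$ is deterministic, and*
$$
\mathbb E|\mathbf z(t)|_2^2\lesssim N_1^{-\gamma},\qquad
|\mathbf d(t)|_\infty+\frac{|\mathbf d(t)|_2}{\sqrt s}\lesssim\Big(\frac{N_1}n\Big)^r,\qquad
\mathbb E|\mathbf R(t)|_2^2\lesssim\frac{\nu k}{N}+s\Big(\frac Nn\Big)^{2r}.
$$

*Remark 1.* The variance of one average of $N_1$ consecutive errors has order $N_1^{-\gamma}$. The same quantity bounds the variances of all $p$ coordinates of $\mathbf z(t)$ added together. This is why the long-memory term needs no multiplicity correction.

Write
$$
\varepsilon_n^2=s\Big(\frac{\nu\log p}{n}\Big)^{\frac{2r}{2r+1}}+s\Big(\frac mn\Big)^{2r},\qquad
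\Delta_n^2=\Big(\frac{s}{n^{2r}}\Big)^{\frac{\gamma}{2r+\gamma}}+\varepsilon_n^2 .
$$
Since $\nu k\le m$, the first term of $\varepsilon_n^2$ is at most $\{s(m/n)^{2r}\}^{1/(2r+1)}$. Hence $\varepsilon_n$, $\delta_n$ and $\Delta_n$ all tend to zero under the condition
$$
s(m/n)^{2r}\to0, \tag{7}
$$
which does not involve $\gamma$.

**Theorem 3.2 (Multiple testing and estimation).** *Suppose that Assumptions 1–4 and (7) hold, and take $N\asymp m\vee n(\nu\log p/n)^{1/(2r+1)}$. The following hold for all large $n$.*

*(i) If $N_1\asymp N\vee n^{2r/(2r+\gamma)}$, then $\mathbb E|\hat{\boldsymbol\beta}(t)-\boldsymbol\beta(t)|_\infty^2\le C_0^2\delta_n^2$ for a constant $C_0$. With probability at least $1-\alpha$, the algorithm rejects no true hypothesis and rejects every $H_{0,j,t}$ with $|\beta_j(t)|>2C_0\alpha^{-1/2}\delta_n$.*

*(ii) If $N_1\asymp N\vee(n^{2r}/s)^{1/(2r+\gamma)}$, then $\mathbb E|\hat{\boldsymbol\beta}(t)-\boldsymbol\beta(t)|_2^2\lesssim\Delta_n^2$.*

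Neither rate can be improved, even when $\Gamma$ is known and only one hypothesis is tested.

**Theorem 3.3 (Lower bounds).** *There are constants $C_*,c>0$ with the following property. Suppose that Assumption 1 and (7) hold, $\kappa\le1/4$, $s\ge3$, $p\ge\max(n,s^4)$ and $m\ge C_*k$. Fix $t\in(0,1)$, and let the suprema below run over coefficients satisfying Assumptions 2 and 3. For all large $n$:*

*(i) There is a design satisfying Assumption 4 on which every test $\phi$ has*
$$
\sup_{\beta_1(t)=0}\mathbb E\phi+\sup_{|\beta_1(t)|\ge c\delta_n}\mathbb E(1-\phi)\ge0.9 .
$$

*(ii) There is a design satisfying Assumption 4 on which every estimator $\check{\boldsymbol\beta}$ has*
$$
\sup\mathbb P\big(|\check{\boldsymbol\beta}-\boldsymbol\beta(t)|_2\ge c\Delta_n\big)\ge0.4 .
$$

**Example 3.1.** Take $r=2$, as in [6], and $m\asymp k$. Under (7) the last term of (3) is then negligible, and
$$
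\delta_n^2\asymp n^{-4\gamma/(4+\gamma)}+s(\log p/n)^{4/5}.
$$
This is the rate for one function with LRD errors plus the rate for the high-dimensional model with iid errors. The LRD simulations of [6] correspond to $\gamma=1/2$. For that value, memory has no effect on the minimax separation rate once $s\gtrsim n^{16/45}(\log p)^{-4/5}$.

The estimator (5) is combinatorial. We now turn to the local polynomial Lasso
$$
V^{\rm L}\in\arg\min_V\big\{\|\mathbf y-ZV\|^2+\lambda|V|_1\big\}. \tag{8}
$$
For $r=1$ this is the time-varying Lasso of [6] with the uniform kernel. We use the error condition of that paper in place of Assumption 1.

**Theorem 3.4 (Time-varying Lasso).** *Let $e_i=\sum_{l\ge0}a_l\xi_{i-l}$, where the $\xi_i$ are iid $N(0,1)$ and $|a_l|\le K(l+1)^{-\varrho}$ with $1/2<\varrho<1$. Put $\gamma=2\varrho-1$. Suppose that Assumptions 2–4 hold and that $t$ lies in the time span of $W$. Define*
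$$
\eta_N^2=\frac{\nu k}{N}+\Big(\frac{\log p}{N}\Big)^\gamma+s\Big(\frac Nn\Big)^{2r}.
$$
*If $\lambda=C(\alpha s)^{-1/2}\eta_N$ with $C$ large enough, then $|V^{\rm L}(t)-\boldsymbol\beta(t)|_2\lesssim\alpha^{-1/2}\eta_N$ with probability at least $1-\alpha$.*

*Remark 2.* When $r=1$ we may take $m=N$, and then $\eta_N^2\asymp(k/N)^\gamma+s(N/n)^2$. The stochastic error vanishes as soon as $s\log p=o(N)$, just as for iid errors. The bound behind Theorem 3.3 of [6] requires $s\log p=o(Nn^{\gamma-1})$. For general $r$, the best choice of $N$ gives $\Delta_n^2$ with its first term multiplied by $(\log p)^{2r\gamma/(2r+\gamma)}$. So, under the conditions of Theorem 3.3, the Lasso is within that factor of the minimax squared error. It is rate optimal when $\varepsilon_n^2$ dominates the enlarged term.

## 4 Discussions

The window length $m$ in the eigenvalue condition determines how far memory and dimension interact. The rates are worst-case over the class of designs, and particular designs may allow more powerful tests.

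Several questions remain. We have no polynomial-time procedure attaining (3) in all regimes. The tuning uses $s,m,r$ and $\gamma$, and the rejection threshold is conservative in its constant. The upper bounds hold without the restriction $p\ge\max(n,s^4)$, but we have not shown them to be sharp there.

## 5 Proof

For a window of length $N$, write $\zeta=\sqrt s(N/n)^r$.

**Proof of Theorem 3.1.** We first show that $|\mathbf u_I|_2\lesssim1$ and
$$
|\mathbf v-\mathbf u_I\,\mathrm{av}_I(X\mathbf v)|_2\lesssim\|H_mX\mathbf v\|_I\qquad\text{if }|\mathbf v|_0\le2r^2s. \tag{9}
$$
Let $a=\mathrm{av}_I(X\mathbf v)$, so that $\|X\mathbf v\|_I^2=a^2+\|H_mX\mathbf v\|_I^2$. If $\mathbf u_I=\mathbf 0$, then $|a|\le\|H_mX\mathbf v\|_I$, and Assumption 4 gives (9). Otherwise $|\mathbf u_I|_2\le\sqrt2/\kappa$, and minimality gives $|a|\,\|H_mX\mathbf u_I\|_I\le\|H_mX\mathbf v\|_I$. Since $X(\mathbf v-a\mathbf u_I)$ has mean zero on $I$,
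$$
\kappa|\mathbf v-a\mathbf u_I|_2\le\|H_mX(\mathbf v-a\mathbf u_I)\|_I\le2\|H_mX\mathbf v\|_I .
$$

Now fix a window. Take $V^*$ from Lemma S.1(c), and put $V=V^*-\tilde V\in\mathcal S_2$. Let $T'(\mathbf z)=T(\mathbf z)+B^{-1}\|P_m\mathbf z\|$. By Lemmas S.1 and S.5 and the definition (5),
$$
q(V)+B^{-1}|V|_2\lesssim T'(ZV)\le2T'(\mathbf y-ZV^*)\lesssim T'(\mathbf e)+\zeta. \tag{10}
$$
Lemma S.2(a) gives $B^{-2}\mathbb E\|P_m\mathbf e\|^2\lesssim B^{-2}m^{-\gamma}\le\nu k/N$. Together with Lemma S.5, this yields $\mathbb ET'(\mathbf e)^2\lesssim\nu k/N$.

Let $\mathbf R_I=\hat{\boldsymbol\beta}_I-\boldsymbol\beta(\tau_I)-\mathbf u_I\mathrm{av}_I(\mathbf e)$. By Lemma S.1(c), $\mathbf R_I$ is within $C\zeta$ of $\mathbf u_I\mathrm{av}_I(ZV)-V(\tau_I)$. Applying (9) to $V(\tau_I)$ and using (14) below, we get
$$
|\mathbf R_I|_2\lesssim\|H_mZV\|_I+B^{-1}|V|_2+\zeta .
$$
By (10), the average of $\mathbb E|\mathbf R_I|_2^2$ over the blocks of each window is $\lesssim\nu k/N+\zeta^2$. The Cauchy–Schwarz inequality gives the same bound for $\mathbf R(t)=\sum_I\omega_I\mathbf R_I$.

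The vector $\mathbf d(t)=\sum_I\omega_I\boldsymbol\beta(\tau_I)-\boldsymbol\beta(t)$ is an average of interpolation errors. Each of these has at most $(r+1)s$ nonzero entries, all of size $\lesssim(N_1/n)^r$. This proves both bounds on $\mathbf d(t)$.

Finally, $\mathbf z(t)=\sum_i\mathbf c_ie_i$, where $\mathbf c_i=\omega_I\mathbf u_I/m$ for $i\in I$, so $\sum_i|\mathbf c_i|_2^2\lesssim N_1^{-1}$. Applying Lemma S.2(a) to each coordinate and summing gives $\mathbb E|\mathbf z(t)|_2^2\lesssim N_1^{-\gamma}$. ∎

**Proof of Theorem 3.2.** By (7), the stated lengths are $o(n)$, so they are admissible for large $n$. The choice of $N$ gives $\nu k/N+s(N/n)^{2r}\lesssim\varepsilon_n^2$. By Theorem 3.1, the two risks are bounded by constant multiples of
$$
N_1^{-\gamma}+(N_1/n)^{2r}+\varepsilon_n^2\qquad\text{and}\qquad N_1^{-\gamma}+s(N_1/n)^{2r}+\varepsilon_n^2 .
$$
Substituting $N_1$ gives the rates. The statement on testing follows from Markov's inequality. ∎

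**Proof of Theorem 3.3.** For each term of the rates we construct a design and two priors whose data distributions are within $0.1$ in total variation. We fix $C_*$ large and then $c_0>0$ small. Implied constants may depend on $C_*$ but not on $c_0$. Let $\boldsymbol\iota$ be the first coordinate vector. Let $\varphi$ be a smooth function supported in $[-1,1]$ with $\varphi(0)=1$.

*The memory term.* Let $s_0\in\{1,s\}$, and let $\mathbf u$ be the unit vector with equal positive entries on coordinates $1,\dots,s_0$. Use the design of Lemma S.6(b) with $\mathbf z_i=\mathbf u$ and $E=\mathrm{span}(\mathbf u)$. Define $h$ by $s_0h^{2r}=(nh)^{-\gamma}$, so that $1/n\le h\le1$. Compare $\boldsymbol\beta=\mathbf 0$ with
$$
\boldsymbol\beta(t')=c_0\sqrt{s_0}\,h^r\varphi\{(t'-t)/h\}\,\mathbf u ,
$$
which satisfies Assumptions 2 and 3. Since $\mathbf x_i^\top\mathbf u=1$, Lemma S.2(b) gives $\boldsymbol\mu^\top\Gamma^{-1}\boldsymbol\mu\lesssim c_0^2s_0h^{2r}(nh)^\gamma=c_0^2$. The two laws are therefore close enough, while
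$$
|\boldsymbol\beta(t)|_2^2=c_0^2(s_0/n^{2r})^{\gamma/(2r+\gamma)} .
$$

*The term $s(m/n)^{2r}$.* Let $\mathbf u$ be the unit vector with equal positive entries on coordinates $2,\dots,s$. Put $E=\mathrm{span}(\boldsymbol\iota,\mathbf u)$ and $\mathbf z_i=\mathbf u-\sin(2\pi i/m)\boldsymbol\iota$. The average of $(\mathbf z_i^\top\mathbf v)^2$ over a period is $(\mathbf u^\top\mathbf v)^2+v_1^2/2$. Full periods cover at least half of any interval of length at least $m$, so Lemma S.6(b) applies. The function
$$
\boldsymbol\beta(t')=c_0\sqrt s\,(m/n)^r\{\boldsymbol\iota+\sin(2\pi nt'/m)\mathbf u\}
$$
satisfies Assumptions 2 and 3, and $\mathbf x_i^\top\boldsymbol\beta(t_i)=0$ for all $i$. It produces the same data law as $\boldsymbol\beta=\mathbf 0$.

*The term involving $\nu$.* Put $h=(\nu\log p/n)^{1/(2r+1)}$ and $N=nh$. If $N<m$, the previous term is the larger one, so assume $N\ge m$. Set
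$$
\delta=c_0\sqrt s\,h^r,\qquad h_1=s^{1/(2r)}h,\qquad s'=\lfloor(s-1)/2\rfloor\ge s/4 .
$$
Then $\delta^2=c_0^2\nu k/N$, and $h_1\to0$ by (7). We arrange for $\beta_1$ to be confounded with a sum of many other coefficients. Such dense functionals are known to be hard to estimate in the iid linear model [3].

Choose a smooth $\psi\ge0$, supported in $(-1,1)$, with $\sum_{l\in\mathbb Z}\psi(\cdot-l)=1$. Define
$$
f_l(t')=\delta\,s'^{-1/2}\varphi\{(t'-t)/h_1\}\,\psi(t'/h-l).
$$
At most $C\sqrt s$ of these functions are nonzero, and at most two are nonzero at any time. For each nonzero $f_l$ create $s'$ *slots*. Give every slot two groups of $p'\gtrsim p/s^{3/2}$ coordinates from $\{2,\dots,p\}$, with all groups disjoint. Let $\mathcal A$ be the union of the second groups.

Under the prior $\pi_0$, each slot independently places its function $f_l$ on a uniformly chosen coordinate of its first group. Under $\pi_1$, the second groups are used instead, and in addition
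$$
\beta_1(t')=\rho_0\delta\,\varphi\{(t'-t)/h_1\},\qquad\rho_0=1/(8c_r).
$$
All other coordinates vanish. At most $2s'+1\le s$ coordinates are nonzero at any time, and all derivatives of orders $1,\dots,r$ are $\lesssim c_0$. Hence Assumptions 2 and 3 hold.

Define the linear map
$$
\Psi\mathbf v=\mathbf v-\rho_0s'^{-1/2}\Big(\sum_{j\in\mathcal A}v_j\Big)\boldsymbol\iota .
$$
Let $M=\lfloor m/(C_*k)\rfloor$ and $\mathbf x_i=\Psi^\top\mathbf g_{\lceil i/M\rceil}$, where the $\mathbf g_w$ are iid $N(\mathbf 0,\mathrm{Id})$. On the cone of Assumption 4 we have $|\Psi\mathbf v-\mathbf v|_1\le|\mathbf v|_2/4$. An interval $I$ with $|I|\ge m$ contains at least $|I|/M-2\ge C_*k-2$ cells of length $M$, and meets at most $|I|/M+2$. Apply Lemma S.6(a) to $\Psi\mathbf v$ on these two sets of cells. It shows that the design satisfies Assumption 4 with probability tending to one.

Under either prior, the first coordinate of $\Psi\boldsymbol\beta(t')$ is zero. Let $\mathbf f_{l,w}$ be the restriction of $(f_l(t_i))_i$ to cell $w$. A slot with function $f_l$ and chosen coordinate $j$ contributes $\sum_wg_{wj}\mathbf f_{l,w}$ to $\boldsymbol\mu$. As the design varies, this contribution is centred Gaussian with covariance $\Sigma_l=\sum_w\mathbf f_{l,w}\mathbf f_{l,w}^\top$. Thus $\boldsymbol\mu\sim N(\mathbf 0,\Sigma)$, with $\Sigma=s'\sum_l\Sigma_l$, for every draw from either prior.

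Each $\mathbf f_{l,w}$ has total variation $\lesssim\delta/\sqrt s$. Each $f_l$ meets $\lesssim N/M$ cells, and each cell meets $\lesssim s$ slots. Apply Lemma S.2(b) first to single vectors $\mathbf f_{l,w}$. Then apply it to their linear combinations over slots and cells, using Cauchy–Schwarz within each cell. This gives
$$
\mathrm{tr}(\Gamma^{-1}\Sigma_l)\lesssim\frac NM\,M^\gamma\,\frac{\delta^2}s\lesssim c_0^2\log p,\qquad
\|\Gamma^{-1/2}\Sigma\Gamma^{-1/2}\|_{\rm op}\lesssim\delta^2M^\gamma\lesssim c_0^2\frac mN . \tag{11}
$$
For small $c_0$, therefore, $\Sigma\preceq\Gamma$ and $\mathrm{tr}(\Gamma^{-1}\Sigma_l)\le(\log p)/16$.

We compare both mixtures with the covariance-matched law $\mathbb Q=N(\mathbf 0,\Gamma+\Sigma)$, a device used for iid regression in [15]. Take two draws from the same prior, with likelihood ratios $L,L'$ relative to $\mathbb Q$. Let $\Sigma'$ be the sum of the $\Sigma_l$ over the slots where the draws agree. This is the cross-covariance of their mean vectors, and
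$$
\mathbb E_X\mathbb E_{\mathbb Q}(LL')=\det\{\mathrm{Id}-(\Gamma+\Sigma)^{-1}\Sigma'\}^{-1}. \tag{12}
$$
To check (12), whiten by $\Gamma+\Sigma$ and diagonalize $\Sigma'$. An eigenvalue $x$ contributes the factor $\int\phi_x(y,y)/\phi(y)\,dy=(1-x)^{-1}$, where $\phi$ is the standard normal density and $\phi_x$ is the standard bivariate normal density with correlation $x$.

All these eigenvalues lie in $[0,1/2]$. So (12) is at most $\exp\{2\,\mathrm{tr}(\Gamma^{-1}\Sigma')\}$, which is at most a factor $p^{1/8}$ for each agreement. Agreements are independent and have probability $1/p'$. Either mixture $\mathbb P_\pi$ therefore satisfies
$$
1+\mathbb E_X\chi^2(\mathbb P_\pi\,\|\,\mathbb Q)\le(1+p^{1/8}/p')^{Cs^{3/2}}\le\exp(Cs^3p^{-7/8})\to1 .
$$
Hence some realization of the design satisfies Assumption 4 and makes the two mixtures within $0.1$ in total variation. The values of $\beta_1(t)$ under the two priors are $0$ and $\rho_0\delta$.

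To finish, use the construction belonging to the largest term of the rate, with $s_0=1$ for (i) and $s_0=s$ for (ii). No test between the two priors has error sum below $0.9$, which proves (i). For (ii), any estimator yields a test that is correct whenever the estimation error is less than half the separation. ∎

**Proof of Theorem 3.4.** For dyadic $M$, let $\mathbf e^{(M)}$ be the part of the error coming from the lags with $M\le l+1<2M$. Let $\mathbf e'$ be the sum of these parts over $M\le N/\log p$. Then $\mathbb E\|\mathbf e-\mathbf e'\|^2\lesssim(\log p/N)^\gamma$.

For each such $M$, cut $W$ into intervals with lengths between $m\vee M$ and $2(m\vee M)$. The restrictions of $\mathbf e^{(M)}$ to nonadjacent intervals are independent. Separating even and odd intervals shows that its covariance is at most twice its block-diagonal part. The diagonal blocks have operator norm $\lesssim M^{1-\gamma}$ and trace $\lesssim(m\vee M)M^{-\gamma}$. By Lemma S.3,
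$$
\mathbb E\max_{|S|\le s}|Z_S^\top\mathbf e^{(M)}|_2^2\lesssim N\big\{\min(kM^{1-\gamma},mM^{-\gamma})+M^{1-\gamma}\log p\big\}.
$$
Sum the square roots over $M$. The minimum decays geometrically on both sides of $M=m/k$, and the last term grows geometrically. Hence $G=N^{-1}\max_{|S|\le s}|Z_S^\top\mathbf e'|_2$ satisfies $\mathbb EG^2\lesssim\eta_N^2$.

Put $\Lambda=\lambda\sqrt s$, and take $V^*$ from Lemma S.1(c). By Markov's inequality, with probability at least $1-\alpha$ we have $G\le\Lambda/4$ and $\|\mathbf y-ZV^*-\mathbf e'\|\le\Lambda$. Let $U=V^{\rm L}-V^*$. Splitting its entries, in decreasing order of size, into groups of $s$ gives
$$
|\langle ZU,\mathbf e'\rangle|\le G\big(|U|_2+|U|_1/\sqrt s\big).
$$
Comparing the criterion (8) at $V^{\rm L}$ and at $V^*\in\mathcal S_1$ now yields
$$
\|ZU\|^2+\lambda|U|_1\le4\Lambda^2+5r\Lambda|U|_2 . \tag{13}
$$
If $|U|_2>\Lambda$, the right side is at most $9r\Lambda|U|_2$. Then $|U|_1\le9r\sqrt s|U|_2$, and Lemma S.1(b) with (13) gives $|U|_2\lesssim\Lambda$. In either case, $|V^{\rm L}(t)-\boldsymbol\beta(t)|_2\lesssim\Lambda+\zeta$. ∎

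## Supplementary Material

### Additional technical lemmas

Assumption 4 is in force in Lemmas S.1 and S.3–S.5.

**Lemma S.1.** *There is a constant $B_0$, equal to one if $r=1$, such that the following hold in every window with $B\ge B_0$. Here $I\subset W$ is any interval with $|I|\ge m$.*

*(a) $\|ZV\|_I\lesssim|V|_2+|V|_1/\sqrt s$ for all $V$.*

*(b) If $|V|_1\le10r^2\sqrt s|V|_2$, then $\|ZV\|_J\gtrsim|V|_2$ for every comb $J$. Consequently $\|ZV\|\gtrsim|V|_2$.*

*(c) Under Assumptions 2 and 3, there is $V^*\in\mathcal S_1$ such that $\|\boldsymbol\mu-ZV^*\|_I\lesssim\zeta$ and $|\boldsymbol\beta(t)-V^*(t)|_2\lesssim\zeta$ on the time span of $W$.*

*Proof.* Split the entries of $\mathbf v$, in decreasing order of size, into groups of $s$. This gives $\|X\mathbf v\|_I\lesssim|\mathbf v|_2+|\mathbf v|_1/\sqrt s$ for all $\mathbf v$, and (a) follows. The monomials in $Z$ vary by $O(1/B)$ on a block. So, for $V$ as in (b) and any block $I$,
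$$
\|ZV-XV(\tau_I)\|_I\lesssim B^{-1}|V|_2 . \tag{14}
$$
The left side is zero if $r=1$. By Lagrange interpolation, every comb has a block with $|V(\tau_I)|_2\ge c|V|_2$, where $c$ depends only on $r$. Since $|V(\tau_I)|_1\le|V|_1$, Assumption 4 applies to $V(\tau_I)$ when $c_r$ is large enough. With (14), this proves (b) for large $B_0$.

For (c), let $V^*(\cdot)$ interpolate $\boldsymbol\beta$ at $r$ distinct points of the span, so that $V^*\in\mathcal S_1$. Put $\boldsymbol\rho=\boldsymbol\beta-V^*(\cdot)$ and $h=N/n$. Rolle's theorem gives $|\boldsymbol\rho|_\infty\le h^r$ and $|\boldsymbol\rho'|_\infty\le h^{r-1}$ on the span. If $\beta_j'(t)\ne0$, then $\beta_j$ is nonzero on a punctured neighbourhood of $t$. Hence $|\boldsymbol\beta'(t)|_0\le s$, and both $\boldsymbol\rho(t)$ and $\boldsymbol\rho'(t)$ are $(r+1)s$-sparse. If the span is $[t_-,t_+]$, Minkowski's inequality gives
$$
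\|\boldsymbol\mu-ZV^*\|_I\le\|X\boldsymbol\rho(t_-)\|_I+\int_{t_-}^{t_+}\|X\boldsymbol\rho'(t)\|_I\,dt\lesssim\zeta .\qquad∎
$$

**Lemma S.2.** *Suppose that Assumption 1 holds.*

*(a) We have $\mathbf z^\top\Gamma\mathbf z\lesssim M^{1-\gamma}|\mathbf z|_2^2$ if $\mathbf z$ is supported on an interval of length $M$. The same holds if $\mathbf z$ sums to zero on each cell of a partition into intervals of length at most $M$.*

*(b) Let $\mathbf z=\sum_w\mathbf z_w$, where the $\mathbf z_w$ are supported on disjoint intervals of length at most $M$. Let $v_w$ be the total variation of $\mathbf z_w$, extended by zero to $\mathbb Z$. Then $\mathbf z^\top\Gamma^{-1}\mathbf z\lesssim M^\gamma\sum_wv_w^2$.*

*Proof.* Write $\mathbf z^\top\Gamma\mathbf z=\int f|\hat z|^2$. The frequencies $|\omega|>1/M$ contribute $\lesssim M^{1-\gamma}|\mathbf z|_2^2$. For the other frequencies, in the first case use $|\hat z|^2\le M|\mathbf z|_2^2$. In the second case, the sequence $\mathbf S$ of partial sums of $\mathbf z$ satisfies $|\mathbf S|_2\le M|\mathbf z|_2$ and $|\hat z(\omega)|\le|\omega||\hat S(\omega)|$. Since $\omega^2f(\omega)\lesssim M^{-1-\gamma}$ for $|\omega|\le1/M$, part (a) follows.

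For (b), Cauchy–Schwarz in the frequency domain gives
$$
\mathbf z^\top\Gamma^{-1}\mathbf z=\sup_{\mathbf a}\frac{(\mathbf a^\top\mathbf z)^2}{\mathbf a^\top\Gamma\mathbf a}\lesssim\int|\omega|^{1-\gamma}|\hat z|^2 .
$$
This settles $\gamma=1$. For $\gamma<1$, we have $|\omega|^{1-\gamma}\lesssim\sum_{l\ge1}l^{\gamma-2}|e^{\mathrm il\omega}-1|^2$, as the terms with $l\le\pi/|\omega|$ show. So the integral is bounded by a constant times
$$
\sum_{l\ge1}l^{\gamma-2}\sum_i(z_{i+l}-z_i)^2\le2\sum_w\sum_{l\ge1}l^{\gamma-2}\sum_i(z_{w,i+l}-z_{w,i})^2 .
$$
The innermost sum is at most $2\min(l,M)v_w^2$, and $\sum_ll^{\gamma-2}\min(l,M)\lesssim M^\gamma$. ∎

The next lemma says that few columns can put much weight on a subspace of low dimension in each block. Its last step uses ordered Gaussian scores, as in [1].

**Lemma S.3.** *Partition $W$ into intervals of length at least $m$. Let $A$ be positive semidefinite and block diagonal for this partition, with blocks satisfying $\|A_I\|_{\rm op}\le a$ and $\mathrm{tr}A_I\le b$. Order the columns so that $\sigma_j^2=Z_j^\top AZ_j$ decreases. Then*
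$$
\sigma_j^2\lesssim\frac Ns\Big\{a+\frac{b}{\log(ej/s)}\Big\},\qquad j\ge s. \tag{15}
$$
*Moreover, let $\boldsymbol\xi$ be centred Gaussian with covariance at most $A$. For any set $D$ of columns, with $\ell=\log(e+|D|/s)$,*
$$
\mathbb E\max_{S\subset D,\,|S|\le s}|Z_S^\top\boldsymbol\xi|_2^2\lesssim N\min(sa\ell,\ b+a\ell). \tag{16}
$$

*Proof.* Fix an interval $I$ of the partition. Let $\mathbf g\sim N(\mathbf 0,A_I)$ and $Y_j=\sum_{i\in I}Z_{ij}g_i$. For this part of the argument, order the columns so that $\varsigma_j^2=\mathrm{Var}\,Y_j$ decreases. Lemma S.1(a) and duality give
$$
\sum_{j\in S}Y_j^2\lesssim|I|\,|\mathbf g|_2^2\qquad\text{for all }|S|\le s. \tag{17}
$$
Taking expectations, $\sum_{j\le s}\varsigma_j^2\lesssim|I|b$.

For $j\ge4s$, define $x$ by $\mathbb P(|N(0,1)|\ge x)=2s/j$, so that $x^2\asymp\log(ej/s)$. The number of $l\le j$ with $|Y_l|\ge x\varsigma_j$ is at most $j$ and has mean at least $2s$. It is therefore at least $s$ with probability at least $s/j$. By Gaussian concentration, $|\mathbf g|_2\le\sqrt b+\{2a\log(2j/s)\}^{1/2}$ except with probability at most $s/(2j)$. These two events intersect, so (17) gives
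$$
\varsigma_j^2\lesssim\frac{|I|}s\Big\{a+\frac b{\log(ej/s)}\Big\}.
$$
This also holds for $s\le j<4s$, because $\varsigma_s^2\lesssim|I|b/s$. Now
$$
s+\sum_{s<l\le j}\frac1{\log(el/s)}\lesssim\frac j{\log(ej/s)} .
$$
So the same bound holds for the average variance of *any* $j\ge s$ columns. Apply this to the $j$ columns with the largest $\sigma_l^2$, and sum over $I$. This proves (15).

For (16), order the columns within $D$, which preserves (15). We also have $\sigma_j^2\lesssim Na$ and $\sum_{j\le s}\sigma_j^2\lesssim N\min(sa,b)$. This suffices if $|D|\le s$. Otherwise put
$$
x=8\max_{s<j\le|D|}\sigma_j^2\log(ej/s)\lesssim\frac Ns\min(sa\ell,\ b+a\ell).
$$
With $\Xi_j=Z_j^\top\boldsymbol\xi$, the maximum in (16) is at most
$$
\sum_{j\le s}\Xi_j^2+sx+\sum_{j>s}(\Xi_j^2-x)_+ .
$$
The Gaussian tail bound gives $\mathbb E(\Xi_j^2-x)_+\le4\sigma_j^2e^{-x/(2\sigma_j^2)}\le x(s/j)^4$. These terms sum to $O(sx)$. ∎

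Removing the block means can destroy the eigenvalue condition, but only in $r$ directions. Sparse regression with a few ill-conditioned directions is studied from an algorithmic viewpoint in [11].

**Lemma S.4.** *There is a subspace $F$, spanned by at most $r$ vectors of $\mathcal S_2$, such that $|V_\perp|_2\lesssim q(V)$ for all $V\in\mathcal S_2$. Here $V_\perp$ is the component of $V$ orthogonal to $F$.*

*Proof.* Start from $F_0=\{0\}$, and let $\Pi_l$ project onto $F_l^\perp$. The set $\Pi_l\mathcal S_2$ is a finite union of subspaces. Let $U_{l+1}$ minimize $q$ over its unit vectors, and put $F_{l+1}=F_l+\mathrm{span}(U_{l+1})$. For $V\in\mathcal S_2$, minimality gives $|\Pi_lV|_2\,q(U_{l+1})\le q(\Pi_lV)$. It follows that $q(\Pi_{l+1}V)\le2q(\Pi_lV)$, and so
$$
|\Pi_lV|_2\,q(U_{l+1})\le2^lq(V).
$$
It remains to show that $q(U_{l+1})\gtrsim1$ for some $l\le r$, since we can then take $F=F_l$.

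Some comb $J$ satisfies $\sum_{l\le r+1}\|H_mZU_l\|_J^2\le\sum_{l\le r+1}q(U_l)^2$. As $J$ has only $r$ blocks, there is a unit vector $U\in F_{r+1}$ such that $ZU$ has mean zero on each of them. The $U_l$ are orthonormal and $U\in\mathcal S_{2r+2}$. Lemma S.1(b) therefore gives
$$
1\lesssim\|ZU\|_J^2=\|H_mZU\|_J^2\le\sum_{l\le r+1}q(U_l)^2 .\qquad∎
$$

**Lemma S.5.** *Under Assumption 1, the cutoffs can be chosen so that the seminorm (4) satisfies*
$$
T(\mathbf z)\lesssim\|\mathbf z\|,\qquad q(V)\lesssim T(ZV)\ \text{ for }V\in\mathcal S_2,\qquad\mathbb ET(\mathbf e)^2\lesssim\nu k/N .
$$

*Proof.* All scales below are dyadic and lie in $[M_0,m]$. Let $\theta\in(0,1)$ be a small constant, to be fixed in Step 2. Until then, only $C_\theta$ depends on it. For $V\in\mathcal K$, Lemma S.4 gives $V_\perp\in\mathcal S_{2r+2}$ and $|V_\perp|_2\lesssim1$. Hence $q(V-V_\perp)\lesssim1$.

*Step 1: the cutoffs.* Fix $M<m$. Apply (15) with $A=P_M$, $a=1$ and $b=m/M$. It gives a set $D_M'$ of at most $se^{m/M}$ columns, outside which $\|P_MZ_j\|\lesssim s^{-1/2}$.

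For each $x\in\{\theta,2\theta,4\theta,\dots\}\cap(0,2]$, choose a maximal family
$$
\mathcal N_x\subset\{V\in\mathcal K:\|H_MZV\|\le x\}
$$
whose components $V_\perp$ are more than $C_1x$ apart in $\ell^2$. We claim that, for a large enough constant $C_1$,
$$
|\mathcal N_x|\le(C/x)^{2rm/M}. \tag{18}
$$

The vectors $H_mZ(V-V_\perp)$ lie in a bounded ball of a space of dimension at most $r$. So, on a subfamily containing a proportion at least $(x/C)^r$ of $\mathcal N_x$, they are within $x$ of one another. Fix $V^0$ in this subfamily and consider the differences $U=V_\perp-V_\perp^0$. They satisfy $|U|_2\lesssim1$ and $\|H_MZU\|\le3x$. By averaging over combs and Markov's inequality, there is a comb $J$ on which at least half of them satisfy $\|H_MZU\|_J\le5x$. For two distinct such vectors, Lemma S.1(b) gives
$$
\|P_MZ(U-U')\|_J\ge cC_1x-10x\ge x .
$$
By Lemma S.1(a), the restrictions of $P_MZU$ to $J$ lie in a bounded ball of dimension $rm/M$. A volume comparison proves (18).

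Let $D_M''$ be the union of the supports of $F$ and of all members of all the $\mathcal N_x$. Given $V\in\mathcal K$, take the smallest $x\ge\|H_MZV\|$ in the grid. By maximality, some $V'\in\mathcal N_x$ has $|V_\perp-V'_\perp|_2\le C_1x$. Outside $D_M''$, the vector $V$ agrees with $V_\perp-V'_\perp$.

Set $D_M=\bigcup_{M\le M'<m}(D'_{M'}\cup D''_{M'})$. Let $M_j$ be the least $M<m$ with $j\notin D_M$, and put $M_j=m$ if there is none. Then $D_M=\{j:M_j>M\}$, and $M_j=m$ on the support of $F$. For $M<m$ and $V\in\mathcal K$, we have shown that
$$
\log\Big(e+\frac{|D_M|}s\Big)\le C_\theta\frac mM,\qquad
\Big(\sum_{j:M_j\le M}V_j^2\Big)^{1/2}\lesssim\theta+\|H_MZV\|. \tag{19}
$$

*Step 2: the deterministic bounds.* The matrix $Z^\flat=H_mZ-Z^\sharp$ has columns $(P_{M_j}-P_m)Z_j$. Such a column has norm $\lesssim s^{-1/2}$, and $H_M$ annihilates it if $M\le M_j$. Hence
$$
\|H_MZ^\flat V\|\lesssim A_M:=s^{-1/2}\sum_{j:M_j<M}|V_j| .
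$$
For $V\in\mathcal K$ we have $A_m\le s^{-1/2}|V_\perp|_1\lesssim1$. Thus $\|Z^\sharp V\|\lesssim1$, which proves $T(\mathbf z)\lesssim\|\mathbf z\|$.

Now let $V\in\mathcal S_2$ have $q(V)=1$. By (4),
$$
T(ZV)\ge\langle H_MZ^\sharp V,ZV\rangle=\|H_MZ^\sharp V\|^2+\langle H_MZ^\sharp V,H_MZ^\flat V\rangle .
$$
It follows that
$$
\|H_MZV\|\lesssim T(ZV)^{1/2}+A_M,\qquad M_0\le M\le m. \tag{20}
$$

List the nonzero entries $V_j$ with $M_j<m$ as $x_1,\dots,x_R$, in increasing order of $M_j$. Here $R\le2r^2s$. Put $Y_l=(\sum_{i\le l}x_i^2)^{1/2}$ and $\Theta=\theta+T(ZV)^{1/2}$. By (19) and (20), there is a constant $C_2$ such that
$$
Y_l\le C_2\Big(\Theta+s^{-1/2}\sum_{i<l}|x_i|\Big),\qquad l\le R .
$$
If $l<l'\le l+1+s/(4C_2^2)$, Cauchy–Schwarz turns this into
$$
Y_{l'}\le C_2\Theta+CY_l+Y_{l'}/2 .
$$
Starting from $Y_0=0$, a bounded number of such steps reaches $R$, whatever the number of scales. Therefore $A_m\lesssim Y_R\lesssim\Theta$. Taking $M=m$ in (20) gives $1\lesssim\theta+T(ZV)^{1/2}$. Fixing $\theta$ small enough yields $T(ZV)\gtrsim1$, and the second claim follows by homogeneity.

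*Step 3: the noise.* Let $Q_M=P_M-P_{2M}$. Then
$$
H_MZ^\sharp V=H_{M_0}ZV+\sum_{M_0\le M'<M}Q_{M'}ZV_{D_{M'}} .
$$
Write $V_{D_M}=(V-V_\perp)+(V_\perp)_{D_M}$, and let $\Pi$ project onto the space $Q_MZF$, which has dimension at most $r$. We obtain
$$
\sup_{V\in\mathcal K}|\langle Q_MZV_{D_M},\mathbf e\rangle|\lesssim\|\Pi\mathbf e\|+N^{-1}\max_{S\subset D_M,\,|S|\le s}|Z_S^\top Q_M\mathbf e|_2 .
$$
By Lemma S.2(a), $\mathrm{Cov}(Q_M\mathbf e)\preceq CM^{1-\gamma}Q_M$. Hence $\mathbb E\|\Pi\mathbf e\|^2\lesssim M^{1-\gamma}/N$. For the maximum, use (16) with $a\asymp M^{1-\gamma}$ and $b\asymp mM^{-\gamma}$, noting that $\ell\lesssim m/M$ by (19). Both terms have second moment $\lesssim mM^{-\gamma}/N$.

The same argument applies to $H_{M_0}ZV$, with $D$ the set of all columns and $\mathrm{Cov}(H_{M_0}\mathbf e)\preceq C\nu\,\mathrm{Id}$. The first bound in (16) gives second moment $\lesssim\nu k/N$. By Minkowski's inequality,
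$$
\{\mathbb ET(\mathbf e)^2\}^{1/2}\lesssim\Big(\frac{\nu k}N\Big)^{1/2}+\sum_{M\ge M_0}\Big(\frac{mM^{-\gamma}}N\Big)^{1/2}\lesssim\Big(\frac{\nu k}N\Big)^{1/2}.\qquad∎
$$

**Lemma S.6.** *Let $p\ge n$, and let $G$ have iid $N(\mathbf 0,\mathrm{Id})$ rows $\mathbf g_1,\dots,\mathbf g_n\in\mathbb R^p$. Fix $\theta>0$. If $C_*$ is large enough, depending on $\theta$ and $r$, the following hold with probability tending to one.*

*(a) For every interval $I$ with $|I|\ge C_*k/2$ and every $\mathbf v$,*
$$
\big|\,\|G\mathbf v\|_I-|\mathbf v|_2\big|\le\theta\big(|\mathbf v|_2+|\mathbf v|_1/\sqrt s\big).
$$

*(b) Let $m\ge C_*k$. Let $E$ be a fixed subspace of dimension at most two, supported on $s$ coordinates, and let $\Pi$ project onto $E^\perp$. Let $\mathbf z_i\in E$ be deterministic, with $|\mathbf z_i|_2^2\le2$ and*
$$
|I|^{-1}\sum_{i\in I}(\mathbf z_i^\top\mathbf v)^2\ge|\mathbf v|_2^2/4
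$$
*for all $\mathbf v\in E$ and all intervals with $|I|\ge m$. Then the design $\mathbf x_i=\mathbf z_i+\Pi\mathbf g_i$ satisfies Assumption 4 with $\kappa=1/4$.*

*Proof.* We use the matrix deviation inequality of [13]. For a standard Gaussian $n'\times p$ matrix $G'$ and a symmetric subset $\mathcal T$ of the unit ball, it states that, with probability at least $1-2e^{-x^2}$,
$$
\sup_{\mathbf v\in\mathcal T}\big|\,|G'\mathbf v|_2-\sqrt{n'}|\mathbf v|_2\big|\le C\Big(\mathbb E\sup_{\mathbf v\in\mathcal T}\mathbf g_1^\top\mathbf v+x\Big).
$$
For $\mathcal T=\{|\mathbf v|_2+|\mathbf v|_1/\sqrt s\le1\}$, the expectation is $\lesssim\sqrt k$. Taking $x^2=3\log p$ and a union bound over at most $p^2$ intervals proves (a).

For (b), let $\mathbf v$ be a unit vector in the cone of Assumption 4. Then $|\Pi\mathbf v|_1\le(c_r+1)\sqrt s$, and
$$
\|X\mathbf v\|_I^2=\frac1{|I|}\sum_{i\in I}(\mathbf z_i^\top\mathbf v)^2+\|G\Pi\mathbf v\|_I^2+\frac2{|I|}\sum_{i\in I}(\mathbf z_i^\top\mathbf v)(\mathbf g_i^\top\Pi\mathbf v).
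$$
The first term lies between $|\mathbf v-\Pi\mathbf v|_2^2/4$ and $2|\mathbf v-\Pi\mathbf v|_2^2$. By (a) with a small $\theta$, the second is within $1/16$ of $|\Pi\mathbf v|_2^2$.

For $\mathbf b$ in an orthonormal basis of $E$, the variables $|I|^{-1}\sum_{i\in I}(\mathbf z_i^\top\mathbf b)g_{ij}$ are centred Gaussian with variance at most $2/m$. There are at most $2p^3$ of them, so with probability tending to one they are all $\lesssim(\log p/m)^{1/2}$. The third term is then $\lesssim(k/m)^{1/2}$ in absolute value, which is below $1/16$ for large $C_*$. Hence $1/8\le\|X\mathbf v\|_I^2\le3$. ∎
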